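# Self-Expression Forces Low Local Dimension on Balanced Graphs, in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-expressive models write each node of a graph as an average of its neighbors plus a small error. They are usually justified by assuming that the data lie near low-dimensional subspaces. This paper proves a converse. Consider an $N$-node graph with nonnegative weights and equal in- and out-degrees, such as any undirected graph, and features in any normed space. The total weighted distance of the edge differences from node-wise subspaces of dimension less than $r$ is at most $O(rN^{1/r}\log N)$ times the degree-weighted self-expression error. The exponent $1/r$ is optimal, and the feature dimension does not appear. We deduce a decomposition into subspace clusters, sparse self-expression of Euclidean features, and a bound on local rank in deep averaging networks. We also prove that on a stationary random graph with volume growth exponent at most $\nu$, harmonic functions of growth order $\alpha<2$ form a space of dimension at most $1+\nu/(2-\alpha)$. No doubling or Poincaré hypothesis is needed. For linear growth the bound is $\nu+1$, which $\mathbb Z^\nu$ attains.

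## 1 Introduction

Cleaning a noisy graph requires a description of what clean data look like. One popular description is *self-expressiveness*: the feature of each node can be rebuilt from those of its neighbors. The DoT model of Zhou, Li, Zheng, Wang and Gao [1] uses it to denoise graph structure. It asks for
$$U=ZU+E,\qquad Z\mathbf 1=\mathbf 1,\qquad \operatorname{diag}(Z)=0,$$
and penalizes $\|Z\|_1$ together with the degree-weighted error $\|E\|_{2,1,G}=\sum_i d_i\|E_i\|_2$.

The prior comes from subspace clustering, where low dimension is assumed and self-expression follows. A citation network with thousands of features carries no such assumption. This raises a first question: ***What does a small self-expression error say about the features?***

An average of long vectors can be short through cancellation, so a small error does not make neighbors close. We show that on a finite balanced graph this cancellation takes place, on average, in few directions at each node. Outside $O(\log N)$ directions, the edge differences exceed the error by a factor of at most $O(\log^2N)$ (Theorem 1). This holds in every norm.

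A second question concerns the whole graph: ***How does this constraint limit the structure, the depth and the number of independent features that a graph can support?*** We give four answers.

- **Clusters.** After an $\varepsilon$-fraction of the edge weight of a balanced graph is cut, the clusters lie near affine subspaces of dimension $O(\log N)$. The total distance is $O(\varepsilon^{-2}\log^3N)$ times the error (Theorem 2).
- **Sparsity.** For Euclidean features on a balanced graph, $O(\varepsilon^{-2}\log^4N)$ neighbors per node reproduce the neighborhood averages within $\varepsilon$ times the error (Theorem 3).
- **Depth.** In $T$ layers of pure averaging, neighborhoods of dimension $O(\log NT)$ fit the features within $O(\log^2(NT)/T)$ times the input spread. This is an average over layers and nodes, weighted by influence on the output (Theorem 4).
- **Growth.** On a stationary random graph, polynomial volume growth alone bounds the dimension of the harmonic functions of each growth order below two (Theorem 5).

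Section 2 reviews earlier work, and Section 3 defines the quantities to be compared. Section 4 states the main inequality and tests its hypotheses. Sections 5 and 6 give the consequences, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Related Work

### 2.1 Self-Expression and Over-Smoothing

Locally linear embedding [2] and sparse subspace clustering [3] derive self-expression from a geometric model. Manifold structure in spectral embeddings has been derived from latent position models [5]. Our implication runs the other way and assumes no model for the data. Daitch, Kelner and Spielman [4] fit a graph to $N$ vectors in $\mathbb R^p$ by minimizing a self-expression error, and obtain at most $(p+1)N$ edges. Theorem 3 removes the dependence on $p$, at the price of an approximation and a directed output.

Over-smoothing and rank collapse have been proved under contraction, boundedness or connectivity conditions [6], [7], [8]. Theorem 4 concerns a weaker, local collapse, and it applies to arbitrary row-stochastic layers.

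### 2.2 Dimension of Harmonic Functions

A signal with zero self-expression error is harmonic. Li and Tam [9] proved the bound $\nu+1$ for linear growth on manifolds with nonnegative Ricci curvature and volume growth of order $\nu$. Colding and Minicozzi [10] proved finite dimension for every polynomial order from volume doubling and a Poincaré inequality. Kleiner [11] did so for groups of polynomial growth, where the exact dimensions are now known [12].

Benjamini, Duminil-Copin, Kozma and Yadin [13] brought these questions to stationary random graphs. They obtained the dimension $\nu+1$ for linear growth on supercritical percolation clusters in $\mathbb Z^\nu$. They also obtained finite dimension under large-scale doubling and Poincaré hypotheses. Ganguly, Lee and Peres [14] showed that annealed polynomial growth excludes nonconstant sublinear harmonic functions. Theorem 5 covers every order below two and uses only stationarity and growth.

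### 2.3 Sources of the Method

Lemma 2 is a discrete Aleksandrov–Bakelman–Pucci estimate in the spirit of Kuo and Trudinger [15]. It uses the equal-volume power diagrams of [16]. Brendle and Eichmair [17] use optimal transport in a related way on smooth submanifolds. The entropy calculation follows the method of [13]. Division by uniform random variables comes from precision sampling [18], and it plays the role of the heavy-tailed $\ell_1$ sketches of [19]. Section 5 uses correlated sampling [20] and a rounding argument of the kind found in [21].

The main new step reduces features in an arbitrary normed space to $O(r)$ scalar signals. These signals are random *concave* functions of probability vectors, and concavity keeps their error small.

## 3 Self-Expression and Local Dimension

### 3.1 Two Measures of Smoothness

A *balanced graph* is a nonnegative matrix $W=(w_{ij})\in\mathbb R^{N\times N}$ with
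$$d_i:=\sum_jw_{ij}=\sum_jw_{ji}\qquad\text{for every }i.$$
Loops are allowed, and nodes with $d_i=0$ are discarded. Put $D=\operatorname{diag}(d_i)$, $Z=D^{-1}W$ and $L=D-W$. Then $L\mathbf 1=0$ and $\mathbf 1^\top L=0$.

The features $U=(u_1,\dots,u_N)$ lie in a real normed space. Their *self-expression error* is
$$\mathcal E(U)=\sum_i\|(LU)_i\|=\sum_i d_i\Big\|u_i-\sum_jZ_{ij}u_j\Big\|.$$
In the Euclidean norm this is the penalty $\|E\|_{2,1,G}$ of [1].

For an integer $r\ge1$, define
$$\mathrm{TV}_r(U)=\sum_i\ \inf_{\dim\mathcal T<r}\ \sum_jw_{ij}\operatorname{dist}(u_j-u_i,\mathcal T),$$
where $\mathcal T$ ranges over linear subspaces. Thus $\mathrm{TV}_1$ is the total variation, and $\mathrm{TV}_r$ is the variation that remains when each node may discard $r-1$ directions.

### 3.2 Probability-Valued Features

One family of features will control all the others. Take $\theta_1,\dots,\theta_N>0$, and put $\Theta=\operatorname{diag}(\theta_i)$, $\theta=\sum_i\theta_i$ and
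$$H=(L+\Theta)^{-1}\Theta. \tag{1}$$
We write $h_i$ for the $i$th row of $H$ and $\delta_i$ for the $i$th basis vector. We write $\operatorname{Ent}$ and $\operatorname{KL}$ for entropy and relative entropy.

**Lemma 1.** *The rows $h_i$ are probability vectors, and*
$$\sum_{i,j}w_{ij}\operatorname{KL}(h_j\|h_i)\le\theta\ln N. \tag{2}$$
*If $F\ge0$ is concave on the probability simplex, the scalar signal $f_i=F(h_i)$ satisfies*
$$\mathcal E(f)\le2\sum_i\theta_if_i. \tag{3}$$

*Proof.* The Neumann series in $(D+\Theta)^{-1}W$ shows that $L+\Theta$ has a nonnegative inverse. Since $(L+\Theta)\mathbf 1=\Theta\mathbf 1$, we have $H\mathbf 1=\mathbf 1$. Row $i$ of (1) gives
$$(d_i+\theta_i)h_i=\sum_jw_{ij}h_j+\theta_i\delta_i. \tag{4}$$
Consequently
$$\sum_jw_{ij}\operatorname{KL}(h_j\|h_i)+\theta_i\operatorname{KL}(\delta_i\|h_i)=(d_i+\theta_i)\operatorname{Ent}(h_i)-\sum_jw_{ij}\operatorname{Ent}(h_j).$$
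By balance, the right sides sum to $\sum_i\theta_i\operatorname{Ent}(h_i)\le\theta\ln N$. This proves (2).

Concavity, nonnegativity and (4) give $(Lf)_i\ge-\theta_if_i$. The entries of $Lf$ sum to zero, so their absolute sum is twice the sum of their negative parts. This proves (3). ∎

## 4 A Dimension Inequality in Every Norm

### 4.1 Main Result

Throughout, let
$$K(N,r)=14000\,r\,N^{1/r}\ln(eN).$$

**Theorem 1.** *For every balanced graph on $N$ nodes, all features $U$ in any real normed space, and every integer $r\ge1$,*
$$\mathrm{TV}_r(U)\le K(N,r)\,\mathcal E(U).$$
*In particular, $\mathrm{TV}_r(U)=O(\log^2N)\,\mathcal E(U)$ for $r=\lceil\ln(eN)\rceil$.*

The proof is in Appendix A.

*Remark 1.* A node with fewer than $r$ neighbors contributes nothing to $\mathrm{TV}_r$. On a sparse graph, the theorem should therefore be applied to the $k$-hop weights $DZ^k$. They are balanced, and telescoping shows that their error is at most $k\,\mathcal E(U)$.

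*Remark 2.* The constraint $Z\mathbf 1=\mathbf 1$ implies $\|Z\|_1\ge N$, with equality exactly when $Z\ge0$. Nonnegative matrices are thus the minimizers of the $\ell_1$ term in [1]. Balance is a further hypothesis, which a learned $Z$ need not satisfy for the observed degrees. Every irreducible stochastic $Z$ satisfies it when $d$ is its stationary distribution.

### 4.2 Ablation of the Hypotheses

**The exponent is optimal.** Take the grid $\{1,\dots,n\}^r$ with unit weights and Euclidean features $u_v=v$, so that $N=n^r$. Every node has an edge in each coordinate direction. A subspace of dimension less than $r$ has a unit normal $c$, and $\sum_a|c_a|\ge1$. Hence $\mathrm{TV}_r(U)\ge N$. Only boundary coordinates contribute to the error, so $\mathcal E(U)\le2rN/n$. The ratio is at least $N^{1/r}/(2r)$. A polylogarithmic factor therefore requires $r=\Omega(\log N/\log\log N)$.

**Balance is needed.** Give $q$ nodes the features $\delta_1,\dots,\delta_q$ and no outgoing edges except loops. Let one more node point equally to all of them and carry their mean. Then $\mathcal E(U)=0$, but $\mathrm{TV}_r(U)>0$ for $r<q$.

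**Nonnegativity is needed.** Take $N$ generic points in $\mathbb R^{N-2}$. They have an affine dependence $c$ with no zero entry. The symmetric weights $w_{ij}=-c_ic_j$, $i\ne j$, have positive degrees $c_i^2$ and zero error. Yet every neighborhood spans $\mathbb R^{N-2}$.

## 5 Consequences for Structure and Depth

### 5.1 Subspace Clusters

The node-wise subspaces can be replaced by one subspace per cluster. This recovers the model from which self-expression is usually derived.

**Theorem 2.** *Let $W$ be balanced, let $U$ lie in any real normed space, and let $r\ge1$ and $0<\varepsilon\le1$. There are a partition of the nodes and affine subspaces $\mathcal A_S$ of dimension less than $r$, one for each part $S$, with the following properties. The edges between parts carry at most an $\varepsilon$-fraction of the total weight, and*
$$\sum_S\sum_{i\in S}d_i\operatorname{dist}(u_i,\mathcal A_S)\le108\,\varepsilon^{-2}\ln(eN)\,K(N,r)\,\mathcal E(U).$$

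*Proof.* Put $\tau=\varepsilon^2/(18\ln(eN))$. Form $H$ as in (1) for the balanced graph $W^\top$, with $\Theta=\tau D$. Define $w'_{yi}=d_ih_i(y)$, that is,
$$W'=\tau D(L+\tau D)^{-1}D.$$
This graph is balanced with degrees $d_i$, and $D-W'=\tau^{-1}W'D^{-1}L$. The matrix $W'D^{-1}$ is nonnegative with column sums one. So the error of $U$ on $W'$ is at most $\mathcal E(U)/\tau$.

Theorem 1 gives affine subspaces $\mathcal A_y$ of dimension less than $r$ with
$$\sum_{i,y}d_ih_i(y)\operatorname{dist}(u_i,\mathcal A_y)\le2K(N,r)\,\mathcal E(U)/\tau. \tag{5}$$
The factor two allows for the infima. If $\mathcal E(U)=0$, the case $r=1$ shows that $\mathcal A_y=\{u_y\}$ works.

Draw independent standard exponential variables $\eta_y$, and give node $i$ the label $y$ that minimizes $\eta_y/h_i(y)$. This label has law $h_i$, so (5) bounds the expected fitting error. Nodes $i$ and $j$ receive the same label with probability at least
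$$\frac{\sum_y\min\{h_i(y),h_j(y)\}}{\sum_y\max\{h_i(y),h_j(y)\}}\ge1-\|h_i-h_j\|_1.$$
By Pinsker's inequality, Jensen's inequality and (2), the expected fraction of weight that is cut is at most $\sqrt{2\tau\ln N}\le\varepsilon/3$. By Markov's inequality, some labeling keeps both quantities within three times their expectations. Its label classes form the partition. ∎

### 5.2 Sparse Self-Expression

**Theorem 3.** *Let $W$ be balanced, let $U$ be Euclidean of any dimension, and let $0<\varepsilon\le1$. There is a row-stochastic matrix $Z'$, supported on the edges of $W$, with $O(\varepsilon^{-2}\log^4N)$ nonzero entries per row and*
$$\sum_id_i\|(Z'U-ZU)_i\|_2\le\varepsilon\,\mathcal E(U).$$

*Proof.* Let $r=\lceil\ln(eN)\rceil$ and $k=\lceil16K(N,r)^2/\varepsilon^2\rceil$. Fix a node $i$, its row $z$ of $Z$, and an optimal subspace $\mathcal T$. Let $n_j$ be the component of $u_j-u_i$ orthogonal to $\mathcal T$, and put $S=\sum_jz_j\|n_j\|_2$. By Theorem 1, it suffices to find a row with at most $k+2r+2$ nonzero entries and error at most $4S/\sqrt k$. If $S=0$, Carathéodory's theorem provides one.

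Otherwise put $\lambda_j=\|n_j\|_2+S$ and $p_j=kz_j\lambda_j/(2S)$, so that $\sum_jp_j=k$. Let $I=\{j:0<p_j<1\}$. Consider vectors $x$ with $x_j\in[0,1]$ on $I$ and $x_j=p_j$ elsewhere, and set $z'_j=2Sx_j/(k\lambda_j)$. Impose the conditions
$$\sum_jx_j=k,\qquad\sum_jz'_j=1,\qquad\sum_j(z'_j-z_j)(u_j-u_i)\perp\mathcal T.$$
These are at most $r+1$ linear equations. Subject to them, minimize
$$\Big\|\sum_{j\in I}(x_j-p_j)\,n_j/\lambda_j\Big\|_2^2+3\sum_{j\in I}x_j(1-x_j).$$
The value at $x=p$ is at most $3k$. The error of the minimizing row $z'$ is therefore at most $(2S/k)\sqrt{3k}\le4S/\sqrt k$.

Suppose that $m$ coordinates of the minimizer lie in $(0,1)$. The Gram matrix of the corresponding vectors $n_j/\lambda_j$ has trace at most $m$, so at least $m/2$ of its eigenvalues are at most $2$. If $m/2>r+1$, the objective is strictly concave along some feasible line through the minimizer, which is impossible. Hence $m\le2r+2$. At most $k$ further coordinates are at least one. ∎

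Some dependence on $N$ is necessary. For the features $\{\pm1\}^n$, nearest-neighbor averaging has error $2/\sqrt n$ at each node. A stochastic row with zero diagonal and $k$ nonzero entries has error at least $2\|z'\|_2\ge2/\sqrt k$. Staying within a factor two requires $k\ge\frac14\log_2N$.

### 5.3 Deep Averaging Layers

Consider layers
$$U^t=Z^tU^{t-1}+E^t,\qquad t=1,\dots,T,$$
with arbitrary row-stochastic $N\times N$ matrices $Z^t$. They may depend on the features, as attention weights do, and they need not be balanced. The term $E^t$ collects everything else that the layer does.

Fix a probability row vector $\pi^T$ on the output nodes and put $\pi^{t-1}=\pi^tZ^t$. Define the input spread and the local fitting error by
$$\bar u=\sum_i\pi_i^0u_i^0,\qquad\Delta_0=\sum_i\pi^0_i\|u^0_i-\bar u\|,$$
$$\Lambda_r^t=\sum_i\pi_i^t\ \inf_{\mathcal A}\ \sum_jZ^t_{ij}\operatorname{dist}(u_j^{t-1},\mathcal A),$$
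where $\mathcal A$ ranges over affine subspaces of dimension less than $r$.

**Theorem 4.** *In every real normed space,*
$$\sum_{t=1}^T\Lambda_r^t\le K\big(N(T+1)+1,\,r\big)\Big(\Delta_0+2\sum_{t,i}\pi^t_i\|E^t_i\|\Big).$$

*Proof.* Form a graph on the pairs $(t,i)$, with features $u_i^t$, and one extra node $*$, with feature $\bar u$. Give the edge $(t,i)\to(t-1,j)$ the weight $\pi_i^tZ^t_{ij}$. Give $(0,j)\to *$ the weight $\pi^0_j$, and $*\to(T,i)$ the weight $\pi^T_i$. This graph is balanced, and its $\mathrm{TV}_r$ is at least $\sum_t\Lambda_r^t$.

Layer zero contributes $\Delta_0$ to the error, and the other layers contribute $\sum_{t,i}\pi_i^t\|E_i^t\|$. The node $*$ contributes $\|\pi^TU^T-\bar u\|=\|\sum_t\pi^tE^t\|$. Now apply Theorem 1. ∎

If all $E^t$ vanish and $r=\lceil\ln(eNT)\rceil$, the average of $\Lambda^t_r$ over the layers is $O(\Delta_0\log^2(NT)/T)$. Neighborhoods can be much wider than this. On an $N$-cycle embedded in the unit circle, lazy averaging keeps their spread at order $T^{-1/2}$ for $T=N^2$ layers.

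The rate $1/T$ cannot be improved. Take Euclidean $U^0=I$ and $Z^t=(1-1/T)I+\mathbf 1\mathbf 1^\top/(NT)$ with $T\ge2$. The basis vectors have total distance at least $N-r$ from any $r$-dimensional linear subspace, and $(1-1/T)^T\ge1/4$. Hence $\Lambda_r^t\ge1/(8T)$ for all $r\le N/2$, while $\Delta_0\le1$.

## 6 Dimension from Volume Growth

The exact exponent in Theorem 1 has a consequence for infinite graphs. Let $(G,o)$ be a random rooted graph that is infinite, connected, simple and locally finite. It is *stationary* if moving the root to a uniformly random neighbor preserves its law. Examples include all vertex-transitive graphs, and degree-biased infinite percolation clusters in $\mathbb Z^\nu$.

Write $B(o,\rho)$ for the ball of radius $\rho$ in the graph distance $d_G$. A function is *harmonic* if its value at each node is the mean of its values at the neighbors. Let $\mathcal H_\alpha(G)$ be the space of real harmonic functions with $|f(x)|=O(1+d_G(o,x)^\alpha)$.

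**Theorem 5.** *Let $(G,o)$ be stationary, and suppose that almost surely*
$$\liminf_{\rho\to\infty}\frac{\ln|B(o,\rho)|}{\ln\rho}\le\nu.$$
*Then for every $0<\alpha<2$, almost surely*
$$\dim\mathcal H_\alpha(G)\le1+\frac{\nu}{2-\alpha}.$$
*In particular, $\dim\mathcal H_1(G)\le\nu+1$.*

The proof is in Appendix B. It treats all relevant harmonic functions as a single feature in a supremum norm, which is why Theorem 1 is needed beyond Euclidean space.

The bound for $\alpha=1$ is attained by $\mathbb Z^\nu$. For percolation clusters it recovers the upper bound of [13] from the elementary estimate $|B(o,\rho)|\le(2\rho+1)^\nu$. For Cayley graphs it gives the linear-growth case of Kleiner's theorem [11] without using group structure.

## 7 Conclusion

On a balanced graph, the degree-weighted self-expression error controls how far neighborhoods are from low-dimensional subspaces, in every norm. Low local dimension is therefore a consequence of the prior, and need not be assumed separately.

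The exponent $1/r$ is sharp. We have not optimized the numerical constant or determined the best logarithmic factors. The argument for Theorem 5 gives no bound at quadratic growth or beyond.

## Appendix A: Proof of Theorem 1

For a node $i$, define the seminorm $|g|_i=\sum_jw_{ij}|g(j)|$ on $\mathbb R^N$. For a scalar signal $f$, write $\nabla_if=(f_j-f_i)_j$.

### Step 1: Finitely many scalar signals

Given scalar signals $f^1,\dots,f^m$ with $m\ge r$, let $\beta_i$ be the largest number with the following property. There are indices $a_1,\dots,a_r$ such that each $\nabla_if^{a_k}$ has $|\cdot|_i$-distance at least $\beta_i$ from the span of the preceding ones. The indices may depend on $i$.

**Lemma 2.** $\displaystyle\sum_i\beta_i\le N^{1/r}\sum_{a=1}^m\mathcal E(f^a)$.

*Proof.* Put $x_i=(f_i^1,\dots,f_i^m)$. We first find numbers $\varphi_i$ such that every cell
$$C_i=\{\xi\in[-1,1]^m:\ \langle\xi,x_j-x_i\rangle\le\varphi_j-\varphi_i\ \text{ for all }j\}$$
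has volume at least $2^m/N$.

Nodes with equal $x_i$ will share a value of $\varphi$, so consider the $N'\le N$ distinct points. For $\xi$ uniform in the cube, minimize
$$\Psi(\varphi)=\mathbb E\max_j\big(\langle\xi,x_j\rangle-\varphi_j\big)+\frac1{N'}\sum_j\varphi_j.$$
This function is unchanged by adding a constant to $\varphi$. It is at least the mean of $\varphi$ minus the minimum of $\varphi$, so a minimizer exists. Ties have probability zero, and hence $\partial\Psi/\partial\varphi_i=1/N'-2^{-m}\operatorname{vol}(C_i)$. At the minimizer, each cell has volume $2^m/N'$.

For $\xi\in C_i$, the slacks $\ell_{ij}(\xi)=\varphi_j-\varphi_i-\langle\xi,x_j-x_i\rangle$ are nonnegative. Put $M_i=\max_{\xi\in C_i}\sum_jw_{ij}\ell_{ij}(\xi)$. Then $M_i\le-(L\varphi)_i+\sum_a|(Lf^a)_i|$, and balance gives
$$\sum_iM_i\le\sum_a\mathcal E(f^a). \tag{6}$$
For $\xi,\xi'\in C_i$, nonnegativity of the slacks gives
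$$\Big|\sum_a(\xi_a-\xi'_a)\nabla_if^a\Big|_i=\sum_jw_{ij}\,|\ell_{ij}(\xi)-\ell_{ij}(\xi')|\le2M_i. \tag{7}$$

Suppose $\beta_i>0$, with indices $a_1,\dots,a_r$. By Fubini's theorem, the other $m-r$ coordinates can be fixed so that the resulting section of $C_i$ has $r$-dimensional volume at least $2^r/N$. If two points of this section agree in the coordinates $a_{k+1},\dots,a_r$, then by (7) their $a_k$-coordinates differ by at most $2M_i/\beta_i$.

Integrating one coordinate at a time bounds the volume of the section by $(2M_i/\beta_i)^r$. Hence $\beta_i\le N^{1/r}M_i$, and (6) finishes the proof. ∎

### Step 2: Random concave signals

We next treat the features $H$ of (1) in the $\ell_1$ norm. Let $A_i$ be the $i$th term of $\mathrm{TV}_r(H)$. Define
$$J_i^y=\sum_jw_{ij}\big(h_j(y)-2h_i(y)\big)_+,\qquad J_i=\sum_yJ_i^y.$$
The function $b\mapsto b\ln(b/a)-b+a$ is nonnegative and convex. Its tangent at $b=2a$ shows that it is at least $(\ln2)(b-2a)_+$. Thus (2) yields
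$$\sum_iJ_i\le\theta\log_2N. \tag{8}$$

Let $s_1,\dots,s_N$ be independent and uniform on $(0,16)$. Define
$$F(h)=\sum_y\min\{h(y)/s_y,\,1\},\qquad f_i=F(h_i).$$
The function $F$ is nonnegative and concave. For every probability vector $h$,
$$\mathbb E F(h)=\frac{1+\ln16+\operatorname{Ent}(h)}{16}\le\frac{\ln(eN)}4.$$
By (3),
$$\mathbb E\,\mathcal E(f)\le\tfrac12\,\theta\ln(eN). \tag{9}$$

### Step 3: A random signal finds a new direction

**Lemma 3.** *Fix $i$ with $A_i>0$ and $J_i\le A_i/20$. Let $\mathcal S\subset\mathbb R^N$ be a fixed subspace of dimension less than $r$, and let $q(g)$ be the $|\cdot|_i$-distance from $g$ to $\mathcal S$. Then*
$$\mathbb P\big(q(\nabla_if)\ge A_i/96\big)\ge1/68.$$

*Proof.* Put $g^y(j)=h_j(y)-h_i(y)$ and $b_y=q(g^y)$. The number $A_i$ is the distance from the matrix $(g^y(j))_{j,y}$ to the matrices of rank less than $r$, in the entrywise $\ell_1$ seminorm with row weights $w_{ij}$. Row rank equals column rank, so $\sum_yb_y\ge A_i$.

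Call $y$ *good* if $b_y\ge10J_i^y$ and $b_y\ge A_ih_i(y)/4$. The other indices contribute at most $A_i/2+A_i/4$ to $\sum_yb_y$. For good $y$, put $p_y=\min\{b_y/A_i,\,1/4\}$. Then
$$\sum_{y\text{ good}}p_y\ge\tfrac14,\qquad h_i(y)\le4p_y,\qquad b_y\ge A_ip_y.$$

Write $\nabla_if=\sum_yv_y(s_y)$, where $v_y(s_y)$ comes from the $y$th term of $F$. For $s\ge2h_i(y)$,
$$v_y(s)(j)=\frac{g^y(j)-(h_j(y)-s)_+}{s},\qquad\text{so}\qquad\Big|v_y(s)-\frac{g^y}s\Big|_i\le\frac{J_i^y}s.$$

Let $(s'_y)$ be an independent copy of $(s_y)$, with signal $f'$. The vectors $Y_y=v_y(s_y)-v_y(s'_y)$ are independent and symmetric, and they sum to $\nabla_if-\nabla_if'$.

For good $y$, consider the event that $8p_y\le s_y\le16p_y$ and $s'_y\ge8$. It has probability $p_y/4$. On this event $s_y\ge2h_i(y)$ and $s'_y\ge2s_y$, so
$$q(Y_y)\ge b_y\Big(\frac1{s_y}-\frac1{s'_y}\Big)-J_i^y\Big(\frac1{s_y}+\frac1{s'_y}\Big)\ge\frac{7b_y}{20s_y}\ge\frac{A_i}{48}.$$
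These events are independent. At least one of them occurs with probability at least $1-e^{-1/16}\ge1/17$.

We now use Lévy's reflection argument. Take the first index $y$ with $q(Y_y)\ge A_i/48$ and change the signs of all other summands. This preserves the joint law, and the two sums average to $Y_y$. At least one of them therefore has seminorm at least $A_i/48$. It follows that
$$\mathbb P\big(q(\nabla_if-\nabla_if')\ge A_i/48\big)\ge1/34.$$
On this event, $q(\nabla_if)$ or $q(\nabla_if')$ is at least $A_i/96$. The two have the same law, which proves the lemma. ∎

### Step 4: The inequality for $H$

Take $m=136r$ independent copies $f^1,\dots,f^m$ of $f$, and fix a node $i$ as in Lemma 3. Scan the copies in order. Keep $\nabla_if^a$ if its distance from the span of those already kept is at least $A_i/96$.

Until $r$ copies are kept, each trial succeeds with conditional probability at least $1/68$. In an unlimited sequence, the expected number of trials needed is at most $68r$. By Markov's inequality, $m$ trials suffice with probability at least $1/2$. Thus $\mathbb E\beta_i\ge A_i/192$.

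Every node, whether or not it satisfies the hypothesis of Lemma 3, consequently obeys
$$A_i\le20J_i+192\,\mathbb E\beta_i.$$
Sum over $i$ and apply (8), Lemma 2 and (9):
$$\mathrm{TV}_r(H)\le20\,\theta\log_2N+192\cdot68\,rN^{1/r}\,\theta\ln(eN)\le K(N,r)\,\theta. \tag{10}$$

### Step 5: Arbitrary features

Given $U$, choose $\kappa_i>\|(LU)_i\|$ and $\tau>0$, and set $\theta_i=\tau\kappa_i$. Put $\widetilde U=U+\Theta^{-1}LU$. Then $H\widetilde U=U$, and every row of $\widetilde U$ has norm at most $\max_i\|u_i\|+1/\tau$.

The linear map $h\mapsto\sum_yh(y)\widetilde u_y$ sends $h_i$ to $u_i$. It does not increase the dimension of a subspace, and its norm on $\ell_1$ is at most $\max_i\|u_i\|+1/\tau$. By (10),
$$\mathrm{TV}_r(U)\le\big(1+\tau\max_i\|u_i\|\big)\,K(N,r)\sum_i\kappa_i.$$
Letting $\tau\downarrow0$ and $\kappa_i\downarrow\|(LU)_i\|$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 5

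Let $r$ be the least integer greater than $\nu/(2-\alpha)$, and choose $\gamma$ with $\alpha+\nu/r<\gamma<2$. We show that $\mathcal H_\alpha(G)$ has dimension less than $r$ modulo constants.

Let $P$ be the lazy simple random walk on $G$. Fix $k\ge1$, put $Z=P^k$, and let $(X_t)$ be the walk with kernel $Z$ started at $o$. Note that $Z_{ij}>0$ exactly when $d_G(i,j)\le k$. We write $\mathbb P_G$ and $\mathbb E_G$ for probability and expectation over the walk, given $(G,o)$.

### Step 1: A local measure of independence

Let $\mathcal F_i$ be the set of harmonic functions with $f(i)=0$ and $|f(x)|\le d_G(i,x)^\alpha$ for all $x$. Define
$$\sigma(i)=\max_{j_1,\dots,j_r\in B(i,k)}\Big(\min_aZ_{ij_a}\Big)\ \min_{\|c\|_1=1}\ \max_{f\in\mathcal F_i}\Big|\sum_{a=1}^rc_af(j_a)\Big|.$$
This number lies in $[0,k^\alpha]$ and depends only on the rooted graph $(G,i)$. It is measurable: by compactness, the inner maximum is the decreasing limit of the values of finite linear programs on growing balls.

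Suppose that $\mathcal H_\alpha(G)$ contains $r$ independent functions vanishing at $o$. After scaling they lie in $\mathcal F_o$, and their values at some $r$ nodes form an invertible matrix. Then $\sigma(o)>0$ for some $k$. It is therefore enough to prove that, for every $k$, $\sigma(o)=0$ almost surely.

### Step 2: A balanced graph from a stopped walk

Fix $(G,o)$ and an integer $\rho\ge k$. Let $\zeta$ be the first time the walk leaves $B=B(o,\rho)$, and let $\mu_i$ be the expected number of visits to $i$ before $\zeta$. Define
$$w_{ij}=\mu_iZ_{ij}\quad(i\in B),\qquad w_{yo}=\mathbb P_G(X_\zeta=y)\quad(y\notin B),$$
with all other weights zero. This graph is supported on $B(o,2\rho)$. It is balanced because
$$\mu_j=\mathbf 1_{\{j=o\}}+\sum_{i\in B}\mu_iZ_{ij}\quad(j\in B),\qquad\mathbb P_G(X_\zeta=y)=\sum_{i\in B}\mu_iZ_{iy}\quad(y\notin B).$$

Give node $x$ the feature $u_x=(f(x)-f(o))_f$, indexed by $f\in\bigcup_{i\in B}\mathcal F_i$, with the supremum norm. On $B(o,2\rho)$ we have $\|u_x\|\le(3\rho)^\alpha+\rho^\alpha\le10\rho^\alpha$. Harmonicity makes the error vanish on $B$. The return edges have total weight one, so $\mathcal E(U)\le10\rho^\alpha$.

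For $i\in B$ and any subspace $\mathcal T$ of dimension less than $r$, we claim that
$$\sum_jZ_{ij}\operatorname{dist}(u_j-u_i,\mathcal T)\ge\sigma(i).$$
Indeed, the points of $\mathcal T$ nearest to the $r$ vectors $u_{j_a}-u_i$ satisfy a linear relation $c$ with $\|c\|_1=1$. For this $c$,
$$\max_a\operatorname{dist}(u_{j_a}-u_i,\mathcal T)\ge\Big\|\sum_ac_a(u_{j_a}-u_i)\Big\|\ge\max_{f\in\mathcal F_i}\Big|\sum_ac_af(j_a)\Big|,$$
which proves the claim. Theorem 1 now gives
$$\mathbb E_G\sum_{t<\zeta}\sigma(X_t)=\sum_{i\in B}\mu_i\sigma(i)\le10\rho^\alpha\,K\big(|B(o,2\rho)|,r\big). \tag{11}$$

### Step 3: The walk stays in the ball

By hypothesis, almost every graph has a sequence $\rho\to\infty$ with $|B(o,3\rho)|\le\rho^{\nu+o(1)}$. Along this sequence put $n=\lfloor\rho^\gamma\rfloor$. The right side of (11) is at most $\rho^{\alpha+\nu/r+o(1)}=o(n)$.

The Carne–Varopoulos bound [22] states that, for $t\ge1$,
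$$P^t(o,y)\le2\sqrt{\deg(y)/\deg(o)}\ \exp\!\big(-d_G(o,y)^2/(2t)\big).$$
The exit point lies in $B(o,2\rho)\setminus B$, where degrees are at most $|B(o,3\rho)|$. A union bound gives
$$\mathbb P_G(\zeta<n)\le2n\,|B(o,3\rho)|^{3/2}\exp\!\big(-\rho^2/(2kn)\big),$$
which tends to zero because $\gamma<2$. Since $\sigma$ is bounded, (11) implies that, for almost every $(G,o)$,
$$\liminf_{n\to\infty}\ \mathbb E_G\,\frac1n\sum_{t<n}\sigma(X_t)=0. \tag{12}$$

### Step 4: Stationarity

Under the joint law of the graph and the walk, the sequence $\sigma(X_t)$ is stationary and bounded. By Birkhoff's theorem, its averages converge almost surely to a variable $\bar\sigma$ with $\mathbb E\bar\sigma=\mathbb E\sigma(o)$. Bounded convergence and (12) give $\mathbb E_G\bar\sigma=0$ for almost every $(G,o)$. Hence $\sigma(o)=0$ almost surely.

By Step 1, $\dim\mathcal H_\alpha(G)\le r\le1+\nu/(2-\alpha)$. ∎
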